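# Exact Asymptotics of Multivariate Isotonic Least Squares with Irrelevant Variables or Flat Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator (LSE) of a coordinatewise nondecreasing function on $[0,1]^d$, $d\ge3$. The design is i.i.d. with a continuous positive density, and the errors are i.i.d. with finite variance. Suppose that the regression function depends on only $s<d$ variables and has continuous positive partial derivatives in these. We prove that the error of the LSE, multiplied by $n^{1/(d+s)}$, converges in probability at almost every point. The limit is a deterministic function, not identically zero, that solves a convex variational problem. The result also covers rectangular flat pieces. With exactly one irrelevant variable the limit is explicit, and the standardized error at a design point is asymptotically Student $t$ with $2d-1$ degrees of freedom. For errors with $\max(p,2)$ moments, we find the $\ell_p$ risk up to a factor $1+o(1)$ when $p<d+s$, and show that it has order $(\log n)^{d-1}/n$ when $p>d+s$. In this setting, therefore, not knowing which variables are relevant costs the LSE a power of $n$.

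## 1. Introduction

Suppose that we observe $(X_1,Y_1),\dots,(X_n,Y_n)$ with
$$Y_i=f(X_i)+\varepsilon_i ,$$
where $f:[0,1]^d\to\mathbb R$ is nondecreasing in each coordinate. We assume throughout that:

- $d\ge3$;
- the $X_i$ are i.i.d. with a continuous, strictly positive density $\pi$ on $[0,1]^d$;
- the $\varepsilon_i$ are i.i.d., independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.

The LSE $\hat\theta$ minimizes $\sum_i(Y_i-\theta_i)^2$ subject to $\theta_i\le\theta_j$ whenever $X_i\le X_j$. We let $\hat f_n$ be any nondecreasing function, possibly taking infinite values, with $\hat f_n(X_i)=\hat\theta_i$. The $\ell_p$ risk is
$$R_n^{(p)}:=\frac1n\,\mathbb E\sum_{i=1}^n|\hat\theta_i-f(X_i)|^p .$$

The LSE has no tuning parameter, and one hopes that it exploits simple structure in $f$ automatically. Two kinds of structure have received the most attention.

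**Example 1.1 (Irrelevant variables).** Let $f$ depend on only $s<d$ coordinates. For a two-dimensional lattice design, Chatterjee, Guntuboyina and Sen [3] showed that the LSE matches, up to logarithms, the risk bounds of the estimator that knows which coordinate matters. They call this *variable adaptation*. For lattices in higher dimensions, Han, Wang, Chatterjee and Samworth [11] obtained upper bounds that fall short of this property.

**Example 1.2 (Flat pieces).** Let $f$ be constant on each of $k$ boxes. Under Gaussian errors, $R_n^{(2)}$ is at most $(k/n)^{2/d}$ up to logarithms, and the power of $n$ is sharp [11]. When $d=1$, the error on a flat stretch has a nondegenerate Brownian limit at rate $n^{-1/2}$; see [2] and [9, Section 4.1].

The survey of Guntuboyina and Sen [9] points out four things missing from the multivariate theory: pointwise limits, risk under $\ell_p$ losses, bounds for errors that are not sub-Gaussian, and the behavior near the boundary. Later progress has largely concerned a different procedure, the block estimator of [8]. Deng and Zhang [5] bounded its $\ell_p$ risk. Han and Zhang [12] found its limit distribution, at rate $n^{-1/(2+s)}$ in Example 1.1, and expressed doubt that the LSE has a comparable theory. Ren [16] obtains limits for the additive monotone LSE on a lattice by reducing to one dimension.

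We address all four questions for the LSE itself in the two examples. Its error has exact order $n^{-1/(d+s)}$, where $s=0$ in Example 1.2, and to first order this error is not random.

Here is an informal explanation. By fitting the noise on a small scale, a monotone function $u$ gains an amount that depends only on its large-scale slopes. The LSE therefore behaves like the minimizer of
$$\frac12\int\pi\,(u-f)^2-\gamma\, n^{-1/d}\int\pi^{1-1/d}(\partial_1u\cdots\partial_du)^{1/d} \tag{1}$$
for a constant $\gamma>0$. The gain vanishes if any slope is zero, so the LSE creates a trend in every irrelevant variable. A trend of size $\delta$ costs $\delta^2$ and gains $n^{-1/d}\delta^{(d-s)/d}$, and these balance at $\delta=n^{-1/(d+s)}$.

Section 2 gives a finite-sample pointwise bound. Section 3 contains the main results, Theorems 3.3 and 3.4. Section 4 derives the exact risk, and Section 5 lists some open problems. All proofs are in Appendix A.

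A *box* is a product of bounded intervals of positive length. Its volume is $|B|$ and its shortest side has length $\operatorname{side}(B)$. We write $x<y$ for strict inequality in every coordinate, $\mathbf 1=(1,\dots,1)$, and $\|\varepsilon\|_p=(\mathbb E|\varepsilon_1|^p)^{1/p}$. The symbols $\mathbb P_x,\mathbb E_x$ refer to the law given $X_1=x$. Constants $C$ may change from line to line.

## 2. Risk bounds in finite samples

Risk bounds in one dimension rest on a pointwise inequality of Zhang [17], in which a window of $m$ observations contributes noise of order $m^{-1/2}$. For $d\ge3$ the corresponding order is $m^{-1/d}$.

**Theorem 2.1.** *Let $x<y$ be points of $[0,1]^d$. Put $m:=n\prod_i(y_i-x_i)$ and $f(y-):=\sup_{z<y}f(z)$. For $p\ge2$ and $0<\beta\le1/d$,*
$$\Big(\mathbb E_x\big(\hat\theta_1-f(y-)\big)_+^p\Big)^{1/p}\le C\|\varepsilon\|_p\,m^{-\beta},$$
*where $C$ depends only on $d,p,\beta$ and $\max\pi/\min\pi$.*

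The reflection $(X,Y)\mapsto(\mathbf 1-X,-Y)$ gives the corresponding bound from below. Exponents $\beta<1/d$ are useful only when $m<1$.

**Corollary 2.2.** *Suppose that $[0,1]^d$ is partitioned into $k$ boxes on each of which $f$ is constant. For $1\le p<d$,*
$$R_n^{(p)}\le C\|\varepsilon\|_{p\vee2}^p\,(k/n)^{p/d},$$
*where $C$ depends only on $d,p$ and $\max\pi/\min\pi$.*

**Remark 2.1.** The case $p=2$ needs only a finite variance and has no logarithmic factor; compare the Gaussian bounds in [11, 10]. The univariate counterpart is [9, Theorem 2.2], which gives $(k/n)^{p/2}$ for $p<2$.

## 3. Pointwise asymptotic theory

### 3.1 The limiting objects

We first define the constant in (1). Let $\Pi$ be a unit-rate Poisson process on $\mathbb R^d$ whose points carry independent marks $\varepsilon_x$, distributed as $\varepsilon_1$. For a box $B$ and $t>0$, put
$$\gamma(B,t):=\frac1{|B|}\,\mathbb E\sup\Big\{\sum_{x\in\Pi\cap B}\varepsilon_x\theta(x):\ \theta\text{ nondecreasing},\ \Big|\theta(x)-\sum_ix_i\Big|\le t\text{ on }B\Big\}.$$
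The quantity $\gamma_t:=\inf_B\gamma(B,t)$ is nondecreasing in $t$. Let $\gamma:=\lim_{t\to\infty}\gamma_t$. It depends only on $d$ and the error distribution.

**Lemma 3.1.** *We have $0<\gamma\le C_d\sigma$. If $\operatorname{side}(B)\ge t$, then*
$$\gamma_t\le\gamma(B,t)\le\gamma_t+C_d\,\sigma t/\operatorname{side}(B).$$

Next, let $Q\subset\mathbb R^r$ be a closed box, where $1\le r\le d$. Let $\rho$ be continuous and positive on $Q$, and let $c>0$. For smooth nondecreasing $v$ on $Q$, define
$$\mathcal G(v):=\int_Q\rho^{1-1/d}(\partial_1v\cdots\partial_rv)^{1/d},\qquad \mathcal E(v):=\frac12\int_Q\rho v^2-c\,\mathcal G(v).$$

**Lemma 3.2.** *The functional $\mathcal E$ is bounded below. All its minimizing sequences converge in $L^2(Q)$ to the same function $w$, and*
$$\mathcal E(v)-\inf\mathcal E\ge\frac14\int_Q\rho\,(v-w)^2. \tag{2}$$
*The function $w$ is nondecreasing, satisfies $\int\rho w=0$, and is nonzero in $L^2(Q)$. The map $\rho\mapsto w$ is continuous from the uniform norm to $L^2(Q)$.*

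We call $w$ the *profile* of $(Q,\rho,c)$. Being monotone, it is continuous almost everywhere.

### 3.2 The limit theorem

Let $0\le s\le d-1$ and $r:=d-s$, and write $x=(x',x'')\in[0,1]^s\times[0,1]^r$. We treat both examples at once by taking
$$f(x)=g(x')+h(x''),\qquad g,h\text{ nondecreasing}. \tag{3}$$
Example 1.1 has $h=0$. Example 1.2 has $s=0$, in which case $g$ is absent and empty products equal one.

Call $x\in(0,1)^d$ *regular* if:

1. $g$ is differentiable at $x'$, with partial derivatives $a_1,\dots,a_s>0$;
2. there is a closed box $Q$ with $x''\in\operatorname{int}Q\subset\{h=h(x'')\}\subset Q$.

For regular $x$, let $w_x$ be the profile of $\big(Q,\ \pi(x',\cdot),\ \gamma(a_1\cdots a_s)^{1/d}\big)$. It depends on $x''$ only through $Q$.

**Theorem 3.3.** *Let $f$ have the form (3). If $x$ is regular and $w_x$ is continuous at $x''$, then*
$$n^{1/(d+s)}\big\{\hat f_n(x)-f(x)\big\}\longrightarrow w_x(x'')$$
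*in probability, under both $\mathbb P$ and $\mathbb P_x$.*

For the uniform design, rescaling shows that $w_x$ equals $(\gamma^da_1\cdots a_s/|Q|)^{1/(d+s)}$ times the profile of $([0,1]^r,1,1)$, transported affinely to $Q$. The error distribution thus affects only the size of the spurious trend, and not its shape.

**Remark 3.1.** The rate $n^{-1/(d+s)}$ is slower than the rate $n^{-1/(2+s)}$ of the block estimator [12]. For $s\ge3$ it is even slower than $n^{-1/(d+2)}$, which a local average attains for every Lipschitz function of all $d$ variables.

**Remark 3.2.** Kur, Putterman and Rakhlin [13] showed in considerable generality that suboptimality of least squares must come from bias. Theorem 3.3 identifies the systematic error in the present problem. The geometric mean in (1) comes from invariance under volume-preserving diagonal maps, as it does for longest chains [6, 1]. Defining $\gamma$ by a cell problem and pasting solutions across cells is a standard strategy in stochastic homogenization [4].

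### 3.3 One irrelevant variable

For $r=1$ the profile has a closed form. Let $H$ be the distribution function of Student's $t$ with $2d-1$ degrees of freedom. Let $\pi_0(x')$ be the marginal density of the first $d-1$ covariates, and $G(\cdot\mid x')$ the conditional distribution function of the last one. With $\mathrm B$ denoting the beta function, put
$$\tau(x'):=\frac1{\sqrt{2d-1}}\left\{\mathrm B\big(\tfrac12,d-\tfrac12\big)\Big(\frac{2\gamma(d-1)}d\Big)^{d}\ \frac{\prod_{i<d}\partial_ig(x')}{\pi_0(x')}\right\}^{1/(2d-1)}.$$

**Theorem 3.4.** *Let $f(x)=g(x_1,\dots,x_{d-1})$, where $g$ has continuous positive partial derivatives. For every $x\in(0,1)^d$,*
$$n^{1/(2d-1)}\big\{\hat f_n(x)-f(x)\big\}\longrightarrow\tau(x')\,H^{-1}\big(G(x_d\mid x')\big)$$
*in probability. At a design point,*
$$n^{1/(2d-1)}\,\frac{\hat\theta_1-f(X_1)}{\tau(X_1')}\ \xrightarrow{\ d\ }\ t_{2d-1}.$$

The standardized limit law is the same for all $g$, $\pi$ and error distributions allowed here. Its polynomial tails reflect the growth of the error near the faces $x_d=0$ and $x_d=1$.

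## 4. Exact risk under $\ell_p$ losses

**Theorem 4.1.** *Let $f$ have the form (3). Suppose that $g$ has continuous positive partial derivatives on $[0,1]^s$, and that $h$ takes finitely many values and its level sets are boxes. Let $p\ge1$ and $\|\varepsilon\|_{p\vee2}<\infty$.*

*(i) If $p<d+s$, then*
$$n^{p/(d+s)}R_n^{(p)}\longrightarrow\int_{[0,1]^d}|w_x(x'')|^p\,\pi(x)\,dx\in(0,\infty).$$

*(ii) If $p>d+s$, then $R_n^{(p)}\asymp(\log n)^{d-1}/n$.*

In (ii), the design points that are maximal in the partial order already account for the order of the risk. So the boundary takes over at $p=d+s$.

In the setting of Theorem 3.4, part (i) gives
$$R_n^{(2)}\sim\frac{2d-1}{2d-3}\,\mathbb E\,\tau(X_1')^2\ n^{-2/(2d-1)}.$$
For $s=0$ and the uniform design it gives $R^{(p)}_n\sim c_{d,p}\,\gamma^pn^{-p/d}\sum_Q|Q|^{1-p/d}$ for $p<d$, where the sum is over the level sets of $f$. Taking $f=0$, $p=2$ and standard Gaussian errors shows that the expected statistical dimension of the isotonic cone is asymptotic to a positive constant times $n^{1-2/d}$.

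**Remark 4.1 (Failure of variable adaptation).** Take $h=0$ and Gaussian errors. Up to logarithms, the LSE computed from the $s$ relevant variables has squared error risk at most $n^{-2/3}$ if $s=1$, and $n^{-1/s}$ if $s\ge2$; see [17, 11]. For every $d\ge3$ and $1\le s<d$, this is smaller than $R_n^{(2)}\asymp n^{-2/(d+s)}$ by a power of $n$.

## 5. Some open problems

**Other designs and dimensions.** The proofs use $d\ge3$ and the scaling symmetry of the Poisson process. They do not cover $d=2$ or lattice designs.

**The limiting objects.** We do not know the value of $\gamma$ for any error distribution. For $r\ge2$ we have not shown that the profile is continuous everywhere.

**Finer asymptotics.** We have not treated flat pieces that are not boxes, the exact risk at $p=d+s$, or the fluctuations around the profile.

## Appendix A. Proofs

A set $U$ is an *upper set* if $x\in U$ and $y\ge x$ imply $y\in U$. Lower sets are their complements. Optimizing a sum over nondecreasing functions between two nondecreasing bounds is a finite-dimensional problem, so optimizers exist and can be chosen measurably.

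### A.1 A maximal inequality

The order $m^{1-1/d}$ below goes back to Dudley [7], and the truncation follows Ossiander [15].

**Lemma A.1.** *Let $Z_1,\dots,Z_N$ be independent points, independent of the errors. Let $B$ be a box with $\sum_i\mathbb P(Z_i\in A)\le m|A|/|B|$ for all Borel $A\subset B$. Put $M:=\sup_U|\sum_i\varepsilon_i1\{Z_i\in U\cap B\}|$, the supremum being over upper sets. Then*
$$\mathbb EM\le C_d\,\sigma m^{1-1/d},\qquad \|M-\mathbb EM\|_p\le C_p\|\varepsilon\|_p\sqrt N\quad(p\ge2).$$
*The first bound also holds for a Poisson process with intensity at most $m/|B|$.*

*Proof.* The Doob martingale of $M$ has increments bounded by $|\varepsilon_i|+\mathbb E|\varepsilon_i|$, so Burkholder's inequality gives the second bound. The Poisson statement follows from the first bound by conditioning on the number of points and applying Jensen's inequality.

For $m\le1$ we have $\mathbb EM\le\sigma m$. So let $m>1$, take $B$ to be the unit cube, and assume by symmetrization that the errors are symmetric. Choose $J$ with $2^{Jd}\le m<2^{(J+1)d}$.

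For $0\le j\le J$, let $U_j$ be the union of the dyadic cubes of side $2^{-j}$ contained in $U$. Let $\Delta_j$ be the union of the other such cubes that meet $U$, and put $U_{-1}=\emptyset$. Each diagonal chain of cubes contains at most one cube of $\Delta_j$. Hence $\Delta_j$ and $U_j\setminus U_{j-1}$ have volume at most $C2^{-j}$. Each two-dimensional section of an upper set in the grid is a staircase, so these sets take at most $\exp(C2^{j(d-1)})$ values as $U$ varies.

Put $T_j:=\sigma(m2^{-jd})^{1/2}$ for $j\le J$, and $T_{J+1}:=0$. Then
$$\Big|\sum_{Z_i\in U\cap B}\varepsilon_i\Big|\le\sum_{Z_i\in B}|\varepsilon_i|1_{\{|\varepsilon_i|>T_0\}}+\sum_{j=0}^J\Big\{\Big|\sum_{Z_i\in U_j\setminus U_{j-1}}\varepsilon_i1_{\{|\varepsilon_i|\le T_j\}}\Big|+\sum_{Z_i\in\Delta_j}|\varepsilon_i|1_{\{T_{j+1}<|\varepsilon_i|\le T_j\}}\Big\}.$$
The first term has mean at most $\sigma\sqrt m$.

Each sum in braces has terms bounded by $T_j$ and variance at most $C\sigma^2m2^{-j}$. By Bernstein's inequality, the expected maximum over $U$ of its deviation from its mean is at most
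$$C\big\{(\sigma^2m2^{-j}2^{j(d-1)})^{1/2}+T_j2^{j(d-1)}\big\}\le C\sigma\sqrt m\,2^{j(d-2)/2}.$$
The first sum in braces is centered. The second has mean at most $Cm2^{-j}\sigma^2/T_{j+1}$ if $j<J$, and $Cm2^{-J}\sigma$ if $j=J$. Both means obey the bound just displayed. Since $d\ge3$, summing over $j$ gives $C\sigma m^{1-1/d}$. ∎

By integrating over level sets, $|\sum_{Z_i\in B}\varepsilon_i\theta(Z_i)|\le KM$ for every nondecreasing $\theta:B\to[0,K]$. We often use the lemma in this form.

### A.2 Proof of Theorem 2.1 and Corollary 2.2

We prove a slightly stronger statement. Its event holds automatically when $X_1=x$, so part (a) gives Theorem 2.1.

**Lemma A.2.** *Let $x,y,m$ be as in Theorem 2.1, and work under $\mathbb P_{\bar x}$ for any $\bar x$. There is a random variable $\Xi\ge0$ such that $\hat f_n(x)-f(y-)\le2^{d+1}\Xi$ whenever some design point lies in $[x,(x+y)/2)$. If $p\ge2$ and $\|\varepsilon\|_p<\infty$, then:*

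*(a) $\|\Xi\|_p\le C\|\varepsilon\|_pm^{-\beta}$ for $0<\beta\le1/d$;*

*(b) $\|(m^{1/d}\Xi-C_0\sigma)_+\|_p\to0$ as $m\to\infty$, where $C_0$ depends only on $d$ and $\max\pi/\min\pi$.*

*Proof.* The residuals $Y_i-\hat\theta_i$ have a nonpositive sum over every upper set. They sum to zero over the upper set $U:=\{\hat f_n\ge\hat f_n(x)\}$. Their sum over the intersection of $U$ with any lower set is therefore nonnegative. Integrating over level sets gives
$$\sum_{X_i\in U}\psi(X_i)(Y_i-\hat\theta_i)\ge0\quad\text{for every nonincreasing }\psi\ge0. \tag{4}$$

For $\nu\in\mathbb Z^d$, define
$$B_\nu:=\Big\{z\in[0,1]^d:\ 2^{\nu_i}<\frac{y_i-z_i}{y_i-x_i}\le2^{\nu_i+1}\text{ for all }i\Big\},$$
$$m_\nu:=m2^{\sum_i\nu_i},\qquad\psi_\nu:=2^{\sum_i\min(\nu_i,0)}.$$
Take $\psi=\psi_\nu$ on $B_\nu$, and $\psi=0$ off $\{z<y\}$. This function is nonincreasing. Let $N_\nu$ count the design points in $B_\nu$, and let $M_\nu$ be the supremum of Lemma A.1 for $B_\nu$.

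The set $U$ contains $B_{-\mathbf 1}=[x,(x+y)/2)$, where $\psi=2^{-d}$. If $U$ meets $B_\nu$, it contains $B_{\nu-\mathbf 1}$, where $\psi\ge2^{-d}\psi_\nu$. On $\{N_{-\mathbf 1}\ge1\}$, (4) therefore gives the asserted inequality with
$$\Xi:=\sum_{\nu:B_\nu\ne\emptyset}\Xi_\nu,\qquad\Xi_\nu:=\frac{\psi_\nu M_\nu}{\max\{1+N_{-\mathbf 1},\ \psi_\nu(1+N_{\nu-\mathbf 1})\}}.$$

Let $R_\nu$ be $\Xi_\nu$ with $M_\nu$ replaced by $N_\nu^{1-1/d}$. Condition on which box contains each design point. By Lemma A.1, the conditional mean of $\Xi_\nu$ is at most $C\sigma R_\nu$, and its conditional $L^p$ norm is at most $C\|\varepsilon\|_pR_\nu$. The fixed point $X_1$ adds at most $|\varepsilon_1|$ to one $M_\nu$, which affects only the constants.

If $B_\nu\neq\emptyset$, then $n|B_\nu|\le m_\nu$ and $n|B_{\nu-\mathbf 1}|=2^{-d}m_\nu$. Binomial moment bounds give, for every $q\ge1$,
$$\|N_\nu\|_q\le C(1+m_\nu),\qquad\Big\|\frac1{1+N_{\nu-\mathbf 1}}\Big\|_q\le\frac C{1+m_\nu},\qquad\Big\|\frac1{1+N_{-\mathbf 1}}\Big\|_q\le\frac C{1+m}.$$
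Put $\alpha:=\beta/3$. From $\max\{A,A'\}\ge A^{1/d-\alpha}(A')^{1-1/d+\alpha}$ and Hölder's inequality,
$$\|R_\nu\|_q\le C\psi_\nu^{1/d-\alpha}(1+m)^{\alpha-1/d}(1+m_\nu)^{-\alpha}\le Cm^{-\beta}2^{-\alpha|\nu|_1}. \tag{5}$$
The last step uses $1/d-\alpha\ge2\alpha$. Summing over $\nu$ proves (a).

For (b), take $\beta=1/d$ and fix $\nu$. By the second bound of Lemma A.1, $\Xi_\nu$ differs from its conditional mean by $O(m^{-1/2})=o(m^{-1/d})$ in $L^p$. By the law of large numbers for the counts, the calculation in (5) gives $m^{1/d}R_\nu\le C2^{-\alpha|\nu|_1}$ with probability tending to one, where $C$ does not depend on $\nu$. Also, $m^{1/d}R_\nu$ is bounded in $L^{2p}$. Hence $(m^{1/d}\Xi_\nu-C\sigma2^{-\alpha|\nu|_1})_+\to0$ in $L^p$. Now sum over $\nu$, using (5) for domination. ∎

For Corollary 2.2, apply Theorem 2.1 with $\beta=1/d$, taking $y$ to be the upper corner of the box $Q$ containing $x$. Integrating over $x\in Q$ gives at most $C\|\varepsilon\|^p_{p\vee2}\,n^{-p/d}|Q|^{1-p/d}$, since $p<d$. Negative errors are handled by reflection. Finally, $\sum_Q|Q|^{1-p/d}\le k^{p/d}$. ∎

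### A.3 Proof of Lemma 3.1

We begin with a pasting device. Let $u$ be a function on a closed box $B$ with all partial derivatives in $[c,1/c]$, and let $t\le c\operatorname{side}(B)$. Let $D(x)$ be the sup-norm distance from $x$ to $\partial B$. For nondecreasing $\theta$ with $|\theta-u|\le t$, put
$$\theta^\flat:=\operatorname{median}(u-cD,\ \theta,\ u+cD).$$
This function is nondecreasing, lies within $t$ of $u$, and equals $u$ on $\partial B$. Such functions on adjacent boxes therefore join to form a nondecreasing function. For a marked Poisson process with intensity at most $\lambda$,
$$\mathbb E\sup_\theta\Big|\sum_x\varepsilon_x(\theta-\theta^\flat)(x)\Big|\le C_{c,d}\,\sigma\lambda^{1-1/d}|B|\,\frac t{\operatorname{side}(B)}. \tag{6}$$
To see this, divide $B$ into congruent boxes with sides in $[t/c,2t/c]$. The functions $\theta$ and $\theta^\flat$ agree except on the outermost boxes, whose total volume is $O(|B|t/\operatorname{side}(B))$. On each of these, both range in one interval of length $O(t)$. By Lemma A.1, each contributes $O(\sigma t(\lambda t^d)^{1-1/d})=O(\sigma\lambda^{1-1/d}t^d)$, which proves (6).

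Now tile $\mathbb R^d$ by translates of $B$, with an independent uniform offset. On each tile choose, in a translation-covariant way, a maximizer in the definition of $\gamma(B,t)$. Paste these using $u=\sum_ix_i$. The resulting function is admissible on every box $B'$, and its difference from $u$ is jointly stationary with $\Pi$. By (6),
$$\gamma(B',t)\ge\gamma(B,t)-C\sigma t/\operatorname{side}(B).$$
Taking the infimum over $B'$ proves the displayed claim of the lemma. Lemma A.1 on a cube of side $t$ gives $\gamma_t\le C_d\sigma$.

Finally, call $y\in\Pi$ isolated if no other point lies within sup-norm distance one. The function
$$\theta(x)=\sum_ix_i+\sum_{y\text{ isolated}}\operatorname{sign}(\varepsilon_y)\big(\tfrac12-|x-y|_\infty\big)_+$$
is nondecreasing. It shows that $\gamma\ge\gamma_{1/2}\ge\frac12e^{-2^d}\,\mathbb E|\varepsilon_1|>0$. ∎

### A.4 Proof of Lemma 3.2

Write $Q=\prod_j[q_j^-,q_j^+]$. Put $\phi_j(y):=(y_j-q_j^-)(q_j^+-y_j)$ and $\phi:=\prod_j\phi_j$. By the arithmetic–geometric mean inequality,
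$$(\partial_1v\cdots\partial_rv)^{1/d}\le\frac{\phi^{-1/d}}d\Big(d-r+\sum_j\phi_j\partial_jv\Big).$$
The function $\phi_j\phi^{-1/d}$ vanishes at $y_j=q_j^\pm$. Its $j$th partial derivative is $O(\phi^{-1/d})$, which is square integrable because $d\ge3$. Integration by parts gives
$$\mathcal G(v)\le C(1+\|v\|_{L^2}). \tag{7}$$
So $\mathcal E$ is bounded below, and its sublevel sets are bounded in $L^2$.

Since $\mathcal G$ is concave,
$$\mathcal E(v)+\mathcal E(\tilde v)-2\mathcal E\Big(\frac{v+\tilde v}2\Big)\ge\frac14\int\rho\,(v-\tilde v)^2 .$$
Hence minimizing sequences have a common limit $w$, which has a nondecreasing version, and (2) holds. Adding constants shows that $\int\rho w=0$.

Since $\mathcal G(tv)=t^{r/d}\mathcal G(v)$, taking $t$ small shows that $\inf\mathcal E<0$. If $w=0$, a minimizing sequence would satisfy $\mathcal E(2v_k)\to2^{r/d}\inf\mathcal E<\inf\mathcal E$, which is impossible.

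By (7), a uniform $o(1)$ change in $\rho$ changes $\mathcal E(v)$ by $o(1)(1+\|v\|_{L^2}^2)$. Near-minimizers of the perturbed functional are thus near-minimizers of $\mathcal E$, and (2) gives continuity. ∎

### A.5 The gain from fitting the noise

Let $W\subset\mathbb R^d$ be a closed box, and let $\rho$ be continuous and positive on $W$. Let $\mathcal G_W$ be the functional $\mathcal G$ for $(W,\rho)$, with $r=d$. For a marked Poisson process with intensity $\lambda\rho$ on $W$, put
$$S(\theta):=\lambda^{1/d-1}\sum_x\varepsilon_x\theta(x).$$
Let $\mathcal M_K$ be the class of nondecreasing functions on $W$ with $|\theta|\le K$. Extend each to $\mathbb R^d$ by composing it with the projection onto $W$. Put
$$\theta_\kappa:=\theta*\varphi_\kappa+\kappa\sum_ix_i,$$
where $\varphi_\kappa$ is a smooth probability density supported in $[-\kappa,\kappa]^d$. Below, $\omega$ denotes a deterministic function, not depending on $\lambda$, with $\omega(0+)=0$. It may change from line to line.

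**Proposition A.3.** *The following hold as $\lambda\to\infty$.*

*(a) If $u$ is smooth with positive partial derivatives on $W$, then for every $\eta>0$,*
$$Z(u,\eta):=\sup\{S(\theta):\theta\text{ nondecreasing},\ |\theta-u|\le\eta\}\ge\gamma\,\mathcal G_W(u)-o_P(1).$$

*(b) For every $K$ and all small $\kappa>0$,*
$$\sup_{\theta\in\mathcal M_K}\{S(\theta)-\gamma\,\mathcal G_W(\theta_\kappa)\}\le\omega(\kappa)+o_P(1).$$

*Proof.* The Poisson Poincaré inequality [14, Chapter 18] bounds a variance by the expected integral, against the intensity, of the squared effect of adding one point. The supremum of $S$ over any subclass of $\mathcal M_K$ therefore has variance $O(\lambda^{2/d-1})\to0$. So it suffices to estimate expectations.

*Smooth functions.* We claim that, for $u$ as in (a),
$$\limsup_\lambda\mathbb EZ(u,\eta)\le\gamma\mathcal G_W(u)+\omega(\eta),\qquad\liminf_\lambda\mathbb EZ(u,C\eta)\ge\gamma\mathcal G_W(u)-\omega(\eta). \tag{8}$$
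Here $C$ and $\omega$ depend on $u$ only through a bound on its $C^2$ norm and a positive lower bound on its partial derivatives. Since $Z$ increases with $\eta$, (8) implies (a).

Divide $W$ into congruent boxes $B$ with sides of order $\sqrt\eta$. On each, $u$ is within $O(\eta)$ of a tangent affine function $\ell_B$, with slopes $b_1,\dots,b_d$ say. Replace $\rho$ on each $B$ by its minimum $\rho_B$. By Lemma A.1, applied to the deleted points, this changes the expectations in (8) by at most $\omega(\eta)$.

Put $\mu:=(\lambda\rho_B/\prod_ib_i)^{1/d}$. The map $x_i\mapsto\mu b_ix_i$ preserves the order and sends the process on $B$ to a unit-rate process on a box $B^*$. Consequently
$$\lambda^{1/d-1}\,\mathbb E\sup_{|\theta-\ell_B|\le t}\ \sum_{x\in B}\varepsilon_x\theta(x)=|B|\,\rho_B^{1-1/d}\Big(\prod_ib_i\Big)^{1/d}\gamma(B^*,\mu t),$$
the supremum being over nondecreasing $\theta$. For $t$ of order $\eta$, Lemma 3.1 places the last factor between $\gamma-o(1)$ and $\gamma+O(\sqrt\eta)$. Summing over $B$ gives the upper bound in (8). For the lower bound, take maximizers with $t=\eta$ and paste them around $u$. By (6), the loss is $O(\sqrt\eta)$.

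*General functions.* Fix $\kappa$ and let $\eta<\kappa$. Split $\mathcal M_K$ into finitely many classes according to the values of $\lfloor\theta/\eta\rfloor$ at the points of $\eta\mathbb Z^d$ within distance one of $W$. Let $\mathcal T$ be one class and fix $u\in\mathcal T$. Near $W$, every $\theta\in\mathcal T$ satisfies
$$u(\cdot-\eta\mathbf 1)-\eta\le\theta\le u(\cdot+\eta\mathbf 1)+\eta. \tag{9}$$
Hence $\theta$ and $u$ are $O(\eta)$ apart in $L^1$ there, and $\mathcal G_W(\theta_\kappa)=\mathcal G_W(u_\kappa)+O_\kappa(\eta)$.

Translating the process by $t$, with $|t|_\infty\le2\kappa$, changes its intensity by at most $\lambda\omega(\kappa)$, except on boundedly many boxes of volume $O(\kappa)$. Coupling the two processes and applying Lemma A.1 gives
$$\mathbb E\sup_{\theta\in\mathcal T}S(\theta)\le\mathbb E\sup_{\theta\in\mathcal T}S\big(\theta(\cdot-t)\big)+\omega(\kappa). \tag{10}$$

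For $t\in\eta\mathbb Z^d$, let $p_t$ be the $\varphi_\kappa$-mass of the grid cell at $t$. For arbitrary choices $\theta^t\in\mathcal T$, the function $\sum_tp_t\theta^t(\cdot-t)$ is nondecreasing. By (9), it is uniformly within $C_\kappa\eta$ of $u*\varphi_\kappa$ on $W$. Adding $\kappa\sum_ix_i$ changes $S$ by a centered term. Averaging (10) with the weights $p_t$ therefore gives
$$\mathbb E\sup_{\theta\in\mathcal T}S(\theta)\le\mathbb EZ(u_\kappa,C_\kappa\eta)+\omega(\kappa).$$
For fixed $\kappa$, (8) applies uniformly to the functions $u_\kappa$. Take the maximum over the finitely many classes, let $\lambda\to\infty$, and then let $\eta\to0$. This proves (b). ∎

### A.6 Proof of Theorem 3.3

We work under $\mathbb P_{\bar x}$ for an arbitrary $\bar x$. Integrating over $\bar x$ then gives the result under $\mathbb P$. Put
$$\delta:=n^{-1/(d+s)},\qquad\lambda:=n\delta^s=\delta^{-d},$$
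$$A:=\inf\big\{t:\ \mathbb P_{\bar x}\big(\hat f_n(x)-f(x)>t\delta\big)\to0\big\}.$$
It suffices to show that $A\le w_x(x'')$. The lower bound then follows by reflection, since the substitution $\theta\mapsto-\theta(-\,\cdot)$ shows that $\varepsilon_1$ and $-\varepsilon_1$ have the same $\gamma$.

The plan is to bound the LSE by the solution of a bounded problem on a window around $x$, find the limit of that solution, and then enlarge the window.

**Step 1: the window.** Let $q^-,q^+$ be the corners of $Q$. For small $\zeta>0$, let $T$ be the coordinatewise increasing affine map of $Q$ onto
$$Q_\zeta:=\prod_j\big[(q_j^--\zeta)_+,\ q_j^+-\zeta\big].$$
Put $\rho_\zeta(y):=\pi(x',Ty)|Q_\zeta|/|Q|$. Fix an integer $L\ge1$ and a point $z_0\in(0,L)^s$. Let $W:=[0,L]^s\times Q$, and identify $(z,y)\in W$ with the point
$$\big(x'+\delta(z-z_0),\ Ty\big)\in[0,1]^d.$$
In these coordinates, the random design points in $W$ have mean density $\lambda\rho_\zeta(y)(1+o(1))$, uniformly on $W$.

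Let $\ell(z,y):=a\cdot z$. Since $h\le h(x'')$ on $Q_\zeta$, there are $\eta_n\to0$ with $f\le f(x)+\delta(\ell-a\cdot z_0+\eta_n)$ on $W$. Thus
$$F:=\delta^{-1}\{\hat f_n-f(x)\}+a\cdot z_0-\eta_n$$
is the LSE for transformed responses $\tilde Y_i$ that satisfy $\tilde Y_i\le Y_i^+:=\ell(X_i)+\varepsilon_i/\delta$ whenever $X_i\in W$.

Define the nondecreasing Lipschitz functions
$$\underline b:=\ell+\max\Big\{-K,\ K-\min_{i\le s}a_iz_i\Big\},\qquad\overline b:=\ell+K+1,$$
with $\underline b=-K$ if $s=0$. We claim that there is a $K_0$, not depending on $L$ or $z_0$, such that for each $K\ge K_0$, with probability tending to one,
$$F\le\ell+K\text{ on }W,\qquad F(X_j)\le\underline b(X_i)\text{ whenever }X_j\le X_i,\ X_i\in W,\ X_j\notin W. \tag{11}$$

For the first assertion, apply Lemma A.2(b), for each $z\in\{0,\dots,L\}^s$, to the pair of points
$$\big(x'+\delta(z-z_0),\,q^+-\zeta\mathbf 1\big)<\big(x'+\delta(z+\mathbf 1-z_0),\,q^+\big).$$
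Here $m=\lambda\zeta^r\to\infty$ and $m^{-1/d}=\delta\zeta^{-r/d}$. Monotonicity extends the resulting bounds to all of $W$, with $K_0=C\sigma\zeta^{-r/d}+2\sum_ia_i+1$.

For the second assertion, $X_j$ must lie beyond a lower face of $W$. There are two cases.

- The face is $\{z_k=0\}$. Then $X_j$ lies below the projection of $X_i=(z,y)$ onto this face. The first assertion gives $F(X_j)\le\ell(X_i)-a_kz_k+K\le\underline b(X_i)$.
- The $k$th coordinate of $X_j''$ is less than $q_k^--\zeta$. Let $y^k$ be $q^+-\zeta\mathbf 1$ with its $k$th coordinate replaced by $q_k^--\zeta$. Regularity gives $h(y^k+\zeta\mathbf 1/2)<h(x'')$. So $f(x'+2\eta\mathbf 1,\,y^k+\zeta\mathbf 1/2)<f(x)$ for a small fixed $\eta>0$. By Lemma A.2, $F$ tends to $-\infty$ in probability at the point $(x'+\eta\mathbf 1,y^k)$ of the cube. For large $n$, every such $X_j$ lies below this point.

**Step 2: comparison.** Let $\theta_n$ minimize $\sum_{X_i\in W}(Y_i^+-\theta(X_i))^2$ over nondecreasing $\theta$ on $W$ with $\underline b\le\theta\le\overline b$. We show that, on the event (11), $F\le\theta_n$ at all design points in $W$.

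By (11), $F\vee\theta_n$ is feasible for the window problem. Also by (11), the vector equal to $F\wedge\theta_n$ in $W$ and to $F$ outside $W$ is isotonic. Suppose that $I:=\{i:X_i\in W,\ F(X_i)>\theta_n(X_i)\}$ is nonempty. Optimality in both problems, together with uniqueness of the LSE, gives
$$\sum_{I}(\tilde Y_i-F)^2<\sum_I(\tilde Y_i-\theta_n)^2,\qquad\sum_I(Y_i^+-\theta_n)^2\le\sum_I(Y_i^+-F)^2,$$
where the functions are evaluated at $X_i$. Adding these gives $\sum_I(F-\theta_n)(Y_i^+-\tilde Y_i)<0$, a contradiction.

**Step 3: the limit of the window problem.** The function $\theta_n$ minimizes
$$\mathcal E_n(\theta):=\frac1{2\lambda}\sum_{X_i\in W}(\theta-\ell)^2(X_i)-\lambda^{1/d-1}\sum_{X_i\in W}\varepsilon_i\theta(X_i).$$
Uniformly over feasible $\theta$, the first term is $\frac12\int_W\rho_\zeta(\theta-\ell)^2+o_P(1)$. Indeed, the counts in a fixed grid obey the law of large numbers, and the average oscillation of $\theta$ over the cells is at most a constant times the mesh.

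The second sum can be coupled with the Poisson sum $S$ for the intensity $\lambda\rho_\zeta$. Delete $X_1$, replace the remaining sample size by a Poisson variable with the same mean, and correct the intensity by adding and deleting points. The random points affected have mean density $o(\lambda)$, uniformly on $W$. By Lemma A.1, conditionally on the Poisson sample size where needed, the change is $o_P(1)$ uniformly over feasible $\theta$. So Proposition A.3 applies.

Let $\mathcal A$ be the convex set of smooth nondecreasing $u$ with $\underline b<u<\overline b$ on $W$. It contains $u_0:=\ell+K+\frac12$. Put
$$\mathcal E_W(u):=\frac12\int_W\rho_\zeta(u-\ell)^2-\gamma\,\mathcal G_W(u),\qquad e:=\inf_{\mathcal A}\mathcal E_W.$$
As in Section A.4, $\mathcal E_W$ is bounded below, minimizing sequences in $\mathcal A$ converge in $L^2$ to a nondecreasing function $u_*$, and
$$\mathcal E_W(u)-e\ge\frac14\int_W\rho_\zeta(u-u_*)^2\qquad(u\in\mathcal A). \tag{12}$$
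The function $u_*$ is deterministic and *does not depend on $z_0$*.

Any $u\in\mathcal A$ can be given positive partial derivatives by a small linear perturbation. Proposition A.3(a) then yields $\mathcal E_n(\theta_n)\le e+o_P(1)$. Uniformly over feasible $\theta$ we have $\|\theta-\theta_\kappa\|_{L^2}\le\omega(\kappa)$. So Proposition A.3(b) gives
$$\mathcal E_W\big((\theta_n)_\kappa\big)\le e+\omega(\kappa)+o_P(1).$$
The function $(\theta_n)_\kappa$ violates the bounds $\underline b,\overline b$ by at most $O(\kappa)$. Hence $(1-C\kappa)(\theta_n)_\kappa+C\kappa u_0\in\mathcal A$ for a suitable $C$. Apply (12) to this function, use convexity of $\mathcal E_W$, and let $\kappa\to0$. We obtain
$$\|\theta_n-u_*\|_{L^2(W)}\to0\quad\text{in probability}. \tag{13}$$

**Step 4: averaging over the position of the window.** Let $(z_0,y)$ be an interior continuity point of $u_*$ with $Ty>x''$, and use this $z_0$ in Step 1. Fix $\eta>0$. By (13) and monotonicity, there is a point $\xi>(z_0,y)$ with $\theta_n(\xi)\le u_*(z_0,y)+\eta$ with probability tending to one. With probability tending to one, some design point $X_i$ also lies between $(z_0,y)$ and $\xi$. By Step 2,
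$$F(x)\le F(X_i)\le\theta_n(X_i)\le u_*(z_0,y)+\eta.$$
Thus $A\le u_*(z_0,y)-a\cdot z_0$.

For $u$ on $W$, write $\bar u(y):=L^{-s}\int(u-\ell)(z,y)\,dz$. Almost every point of $W$ is a continuity point of $u_*$, so averaging over $z_0$ gives
$$A\le\bar u_*(y)\quad\text{for almost every }y\in Q\text{ with }Ty>x''. \tag{14}$$

**Step 5: long windows.** Let $\mathcal E_\zeta$ and $w^\zeta$ be the functional and profile of $(Q,\rho_\zeta,\gamma(a_1\cdots a_s)^{1/d})$. Fix a smooth nondecreasing $v$ on $Q$, and take $K>\max(K_0,\|v\|_\infty)$. Constants in this step do not depend on $L$.

Choose a smooth function $\chi(z)\in[0,1]$ with $|\partial_i\chi|\le a_i/(2K+1)$ that vanishes where $\min_ia_iz_i\le2K$ and equals one where $\min_iz_i\ge C$. If $s=0$, take $\chi=1$. Then $\ell+\chi v+(1-\chi)(K+\frac12)$ belongs to $\mathcal A$, and so
$$L^{-s}e\le\mathcal E_\zeta(v)+C/L.$$

Conversely, let $u\in\mathcal A$. For $i\le s$, the average of $\partial_iu$ over $z$ is at most $a_i+(2K+1)/L$. Apply Jensen's inequality in $z$ to both terms of $\mathcal E_W$, and then use (7). This gives
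$$L^{-s}\mathcal E_W(u)\ge\mathcal E_\zeta(\bar u)-C/L.$$
Combining the last two displays with (2), along a minimizing sequence in $\mathcal A$, yields
$$\frac14\int_Q\rho_\zeta(\bar u_*-w^\zeta)^2\le\mathcal E_\zeta(v)-\inf\mathcal E_\zeta+C/L.$$
The right side can be made arbitrarily small by choosing first $v$ and then $L$. Hence (14) holds with $w^\zeta$ in place of $\bar u_*$.

Finally, let $\zeta\to0$. By Lemma 3.2, $w^\zeta\to w_x$ in $L^2$. So $A\le w_x(y)$ for almost every $y\in Q$ with $y>x''$. Continuity at $x''$ gives $A\le w_x(x'')$. ∎

### A.7 Proof of Theorem 3.4

Fix $x'$ and substitute $v=V\circ G(\cdot\mid x')$. Then $\mathcal E(v)=\pi_0(x')I(V)$, where
$$I(V):=\int_0^1\Big\{\frac{V^2}2-\kappa\,(V')^{1/d}\Big\},\qquad\kappa:=\gamma\Big(\frac{a_1\cdots a_{d-1}}{\pi_0(x')}\Big)^{1/d}.$$
Put $b:=2\kappa(d-1)/d$, $\alpha:=\sqrt{2d-1}\,\tau(x')$ and $V_*:=\tau(x')H^{-1}$. The definition of $\tau$ says that $b^d(t^2+\alpha^2)^{-d}$ integrates to one over $\mathbb R$. This is the density of $\tau(x')$ times a $t_{2d-1}$ variable, so
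$$V_*'=\{(V_*^2+\alpha^2)/b\}^d.$$
Since $V_*\in L^2$, $I(V_*)$ is finite.

Let $\psi:=(\kappa/d)(V_*')^{1/d-1}$. Differentiation gives $\psi'=-V_*$, and both $\psi$ and $\psi V_*$ tend to zero at $0$ and $1$. By concavity,
$$\kappa(V')^{1/d}\le\kappa(V_*')^{1/d}+\psi\,(V'-V_*').$$
Integrating by parts shows that every nondecreasing $V\in C^1[0,1]$ satisfies
$$I(V)\ge I(V_*)+\frac12\int_0^1(V-V_*)^2.$$
Truncating $V_*\circ G$ and then mollifying gives smooth functions along which $\mathcal E$ tends to $\pi_0(x')I(V_*)$. The profile is therefore $V_*\circ G(\cdot\mid x')$, which is continuous on $(0,1)$.

Theorem 3.3 now gives the first claim, under both $\mathbb P$ and $\mathbb P_x$. The second follows by integrating over $X_1$, because $G(X_{1,d}\mid X_1')$ is uniform on $(0,1)$. ∎

### A.8 Proof of Theorem 4.1

By exchangeability,
$$R_n^{(p)}=\int\mathbb E_x|\hat\theta_1-f(x)|^p\,\pi(x)\,dx.$$
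Almost every $x$ is regular. For such $x$, let $q^+$ be the upper corner of its box, and put
$$t(x):=\prod_{i\le s}(1-x'_i)\prod_{j\le r}(q_j^+-x_j''),\qquad\eta:=\min\{1,(nt(x))^{-1/(d+s)}\}.$$
Apply Theorem 2.1 with $y=(x'+\eta(\mathbf 1-x'),\,q^+)$. Then $f(y-)-f(x)\le C\eta$ and $m=nt(x)\eta^s$. Use the exponent $1/d$ if $nt(x)\ge1$, and $\beta$ otherwise. For every $0<\beta\le1/(d+s)$ we get
$$\mathbb E_x\big(\hat\theta_1-f(x)\big)_+^p\le C\,(nt(x))^{-\beta p}. \tag{15}$$
Negative errors obey the reflected bound.

*Part (i).* For fixed regular $x$, Lemma A.2(b) with this $y$, and its reflection, show that $n^{p/(d+s)}|\hat\theta_1-f(x)|^p$ is uniformly integrable under $\mathbb P_x$. By Theorem 3.3, its expectation tends to $|w_x(x'')|^p$ for almost every $x$. Since $p<d+s$, (15) with $\beta=1/(d+s)$ provides an integrable dominating function. The limit is positive by Lemma 3.2.

*Part (ii).* Under Lebesgue measure, $t(x)$ has a density bounded by $C\{1+\log(1/t)\}^{d-1}$. Use (15) with $\beta=1/(d+s)$ where $nt\ge1$, and with $\beta=1/(2p)$ elsewhere. Integration gives $R_n^{(p)}\le C(\log n)^{d-1}/n$.

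If $X_1$ is maximal among the design points, then $\{X_1\}$ is an upper set of the design, so $\hat\theta_1\ge Y_1$. Hence
$$R_n^{(p)}\ge\mathbb E(\varepsilon_1)_+^p\ \mathbb P(X_1\text{ is maximal}).$$
Given $X_1=x$ with $\prod_i(1-x_i)\le1/n$, the probability that $X_1$ is maximal is bounded away from zero for large $n$. The set of such $x$ has volume of order $(\log n)^{d-1}/n$. This proves the lower bound. ∎
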